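# Lower Bounds for Infeasible Interior-Point Methods for Monotone Symmetric Cone Complementarity Problems with No Exact Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** Lesaja and Roos proved iteration bounds that are logarithmic in $1/\varepsilon$ for strictly feasible monotone linear complementarity problems over symmetric cones (SCLCP). They proposed embeddings and infeasible methods as two ways to remove strict feasibility. We show that the two can differ exponentially.

Consider any monotone SCLCP that has $\varepsilon$-solutions for all $\varepsilon>0$ but no exact solution. The least norm $R(\varepsilon)$ of an $\varepsilon$-solution then grows like a positive power of $1/\varepsilon$. Every method that moves along line segments, keeps the residual a multiple of the initial one, and keeps the gap at most proportional to the residual needs $\Omega(R(\varepsilon)^{1/4})$ steps. It needs $\Omega(R(\varepsilon)^{1/2})$ steps if the problem comes from conic linear optimization. Neither exponent can be raised for such polygonal paths, and a full Nesterov–Todd step method always needs $O(R(\varepsilon)^{1/2})$ steps. The constants depend on the problem and the starting point.

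On one feasible problem of rank four, the damped infeasible version of the kernel-based method needs $\Omega(1/\varepsilon)$ iterations. This holds for every eligible kernel, all step sizes that do not increase the barrier, and every admissible start with gap at least one. An embedding solves each of these problems in $O(\log\frac1\varepsilon)$ iterations.

**Keywords** Linear complementarity problem · Symmetric cones · Infeasible interior-point method · Kernel functions · Lower bounds

## 1 Introduction

Throughout, $(V,\circ)$ is a Euclidean Jordan algebra of rank $r$, with identity $e$, trace inner product and symmetric cone $\mathcal K$. We put $\mathcal C:=\mathcal K\times\mathcal K$ and denote its interior by $\mathcal C^0$. The *monotone SCLCP* asks for

$$z=(x,s)\in\mathcal L\cap\mathcal C\quad\text{with}\quad g(z):=\langle x,s\rangle=0. \tag{1}$$

Here $\mathcal L\subset V\times V$ is an affine subspace of dimension $\dim V$, and $g\ge0$ on its direction space $\mathcal T$. We call $g(z)$ the *gap*. The problem is *skew* if $g=0$ on $\mathcal T$. Primal-dual pairs of linear optimization problems over $\mathcal K$, in particular of Semidefinite Optimization (SDO) problems, give skew problems.

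Lesaja and Roos [1] analyzed kernel-based interior-point methods (IPMs) for (1) under the interior-point condition (IPC) $\mathcal L\cap\mathcal C^0\neq\emptyset$. Their best bound is $O(\sqrt r\log\frac r\varepsilon)$. They close by asking whether the IPC can be assumed without loss of generality, and they suggest infeasible kernel-based IPMs as an alternative. We determine how far the logarithmic dependence on $\varepsilon$ survives along these routes.

An *$\varepsilon$-solution* is a point $z\in\mathcal C$ with $g(z)\le\varepsilon$ and $\operatorname{dist}(z,\mathcal L)\le\varepsilon$. Let $R(\varepsilon)$ be the least norm of such a point. We call (1) *weakly solvable* if it has $\varepsilon$-solutions for all $\varepsilon>0$ but no solution. We shall see that every feasible problem is solvable or weakly solvable. Thus a feasible SDO pair with a duality gap or an unattained optimum is weakly solvable. Over the non-negative orthant there are no weakly solvable problems, because polyhedra at distance zero intersect and feasible monotone LCPs are solvable [2, 3].

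Kojima et al. [4] enforced the IPC over the orthant by an artificial problem. Luo, Sturm and Zhang [5] treated self-dual embeddings in conic optimization, and Yoshise [6] gave a nonlinear homogeneous model for complementarity problems. Infeasible IPMs were analyzed for SDO by Zhang [7] and by Potra and Sheng [8], and over symmetric cones by Rangarajan [9] and by Gu, Zangiabadi and Roos [10]. Their bounds for reaching an $\varepsilon$-solution assume that an exact solution exists.

The work closest to ours is that of Tsuchiya et al. [11]. They showed that the methods of [7, 8] still converge on feasible SDO pairs with a duality gap, to a value between the primal and dual optimal values. We know of no earlier iteration bounds for that regime. Todd and Ye [12] proved lower bounds for long-step IPMs, and Allamigeon et al. [13, 14] obtained exponential ones by counting the segments of polygonal paths, as we do. Those results concern families of linear problems of growing size. Ours concern the dependence on $\varepsilon$ for a fixed problem, and the main one applies to *every* weakly solvable problem.

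The paper is organized as follows. Section 2 collects the tools, and Sect. 3 describes the methods. The general lower bound is proved in Sect. 4 and the upper bound in Sect. 5. Section 6 treats specific problems, including the $\Omega(1/\varepsilon)$ bound for damped kernel-based methods. In Sect. 7 we show that an embedding retains the logarithmic bounds of [1]. Section 8 contains concluding remarks.

## 2 Preliminaries

We use the Jordan algebra notation of [1, 15]. We write $E:=(e,e)$, and $z\succeq z'$ means $z-z'\in\mathcal C$. Define

$$[z,z']:=\langle x,s'\rangle+\langle x',s\rangle ,$$

so that $g(z+z')=g(z)+[z,z']+g(z')$. The cone $\mathcal K$ is self-dual, and the trace dominates the norm on $\mathcal K$. Hence

$$[z,z']\ge\lambda\|z\|\qquad\text{if } z\in\mathcal C,\ z'\succeq\lambda E,\ \lambda\ge0. \tag{2}$$

Monotonicity gives

$$[z,z']\le g(z)+g(z')\qquad\text{if } z-z'\in\mathcal T. \tag{3}$$

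Since $g$ is positive semidefinite on $\mathcal T$, we also have

$$[u,u']=0\qquad\text{if } u,u'\in\mathcal T \text{ and } g(u)=0. \tag{4}$$

We need two known results.

**Theorem 2.1** (Faybusovich [16]) *If the IPC holds, then (1) is solvable, and for each $\mu>0$ exactly one $(x,s)\in\mathcal L\cap\mathcal C^0$ satisfies $x\circ s=\mu e$.*

**Theorem 2.2** (Puiseux; see [17]) *A semialgebraic map $y:\,]0,1]\to\mathbf R^k$ has, for small $\nu$, a convergent expansion $y(\nu)=\sum_h y_h\nu^h$. The exponents $h$ are rational, have a common denominator $D$, and are bounded below.*

Fix a starting point $z^0\in\mathcal C^0$ and a point $\ell\in\mathcal L$, and put

$$p:=z^0-\ell,\qquad \mathcal L_\nu:=\mathcal L+\nu p .$$

Points of $\mathcal L_\nu$ are said to have *level* $\nu$. Their distance to $\mathcal L$ is $|\nu|\operatorname{dist}(z^0,\mathcal L)$. Until Sect. 7 we assume $z^0\notin\mathcal L$, so that the level is unique. This is automatic when (1) has no solution. Let $2\lambda$ be the smallest eigenvalue of the two components of $z^0$.

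**Lemma 2.1** *Let $0<\nu\le1$, and let $u\in\mathcal C$ satisfy $\operatorname{dist}(u,\mathcal L)\le\lambda\nu$. Then $\mathcal L_\nu\cap\mathcal C^0\ne\emptyset$, and every $z\in\mathcal L_\nu\cap\mathcal C$ satisfies*

$$\|z\|\le C\Bigl(1+\|u\|+\frac{g(z)+g(u)}{\nu}\Bigr), \tag{5}$$

*where $C$ depends only on $z^0$.*

*Proof* Choose $b$ with $u-b\in\mathcal L$ and $\|b\|\le\lambda\nu$. The point $z^1:=z^0-(1-\nu)b/\nu$ satisfies $z^1\succeq\lambda E$ and $\|z^1\|\le\|z^0\|+\lambda$. Hence

$$\hat z:=(1-\nu)u+\nu z^1=(1-\nu)(u-b)+\nu z^0\in\mathcal L_\nu\cap\mathcal C^0 .$$

By (2) and (3),

$$\nu\lambda\|z\|\le[z,\hat z]\le g(z)+g(\hat z)\le g(z)+g(u)+\nu[u,z^1]+\nu^2g(z^1).$$

Division by $\nu\lambda$ gives (5). □

Suppose that $\operatorname{dist}(\mathcal C,\mathcal L)=0$. By Lemma 2.1 and Theorem 2.1, for each $\nu\in\,]0,1]$ there is a unique point

$$y(\nu)=(x,s)\in\mathcal L_\nu\cap\mathcal C^0\quad\text{with}\quad x\circ s=\nu e .$$

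Its gap is $r\nu$, so it is an $O(\nu)$-solution. Thus $\varepsilon$-solutions exist for all $\varepsilon>0$ if and only if $\operatorname{dist}(\mathcal C,\mathcal L)=0$.

The curve $y$ is semialgebraic, so Theorem 2.2 applies. Expansions of this kind were used for the feasible central path in [18]. If (1) is weakly solvable, then $y$ is unbounded near $0$, since a limit point would be a solution. Its expansion then reads

$$y(\nu)=\sum_{h\ge-a}y_h\nu^h,\qquad y_{-a}\neq0,\quad a>0. \tag{6}$$

The next lemma shows in particular that $a$ does not depend on $z^0$.

**Lemma 2.2** *Let (1) be weakly solvable. Then:*

(i) *$R(\varepsilon)=\Theta(\varepsilon^{-a})$ as $\varepsilon\downarrow0$;*

(ii) *for fixed $\Gamma$, all $z\in\mathcal L_\nu\cap\mathcal C$ with $0<\nu\le1$ and $g(z)\le\Gamma\nu$ satisfy $\|z\|=O(\nu^{-a})$;*

(iii) *$a\le1$ if (1) is feasible.*

*Proof* The points $y(\nu)$ show that $R(\varepsilon)=O(\varepsilon^{-a})$. For the converse, apply (5) with $\nu=\varepsilon/\lambda$, $z=y(\nu)$ and $u$ an $\varepsilon$-solution of least norm. For (ii), apply (5) with $u$ a $\lambda\nu$-solution of least norm. For (iii), apply it with $z=y(\nu)$ and a fixed $u\in\mathcal L\cap\mathcal C$. □

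Finally, define for $z\in\mathcal L_\nu$

$$\phi(z,\nu):=[z,p]-\nu g(p).$$

If $\Delta z$, $\Delta\nu$ and $\Delta\phi$ are the differences between two such points, then $\Delta z-\Delta\nu\,p\in\mathcal T$. Expanding $g(\Delta z-\Delta\nu\,p)\ge0$ gives

$$g(\Delta z)\ge\Delta\nu\,\Delta\phi . \tag{7}$$

## 3 Infeasible Interior-Point Methods for SCLCP

An infeasible path-following method reduces the gap and the level together. Our general lower bound uses only the following property, which involves no centrality condition and no particular search direction.

**Definition 3.1** Let $\Gamma>0$. A *$\Gamma$-path* is a polygonal path starting at $z^0$ such that every point $z$ on it lies in $\mathcal L_\nu\cap\mathcal C$ for some $\nu$ and satisfies $g(z)\le\Gamma\nu$. We denote by $N_\Gamma(\varepsilon)$ the least number of segments of a $\Gamma$-path that ends at an $\varepsilon$-solution.

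Suppose that iterates $z^k\in\mathcal L_{\nu_k}\cap\mathcal C$ satisfy

$$g(z^k)\le\Gamma\nu_k,\qquad [z^k,z^{k+1}]\le\Gamma\nu_k . \tag{8}$$

Then they form a $\Gamma$-path, because for $t\in[0,1]$

$$g\bigl((1-t)z^k+tz^{k+1}\bigr)\le\Gamma\bigl((1-t)\nu_k+t^2\nu_{k+1}\bigr).$$

A Newton direction with target $\mu'$ satisfies $[z,\Delta z]=r\mu'-g(z)$ under each of the usual scalings. So (8) holds, for a suitable $\Gamma$, whenever the step sizes are at most one and the gaps and targets are $O(\nu_k)$. Predictor-corrector and full-step methods such as those of [8, 10] are of this kind. The damped methods of [7, 9] may reduce the level much faster than the gap, and we treat them separately in Sect. 6.2.

For $z\in\mathcal C^0$, let $w$ be the Nesterov–Todd (NT) scaling point, defined by $P(w)s=x$. As in [1], put

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad d_x=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu}.$$

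For the upper bound we use an infeasible version of Darvay's direction [19]. Given $\theta\in[0,1[$, let $\sigma:=\sqrt{1-\theta}$ and solve

$$\Delta z\in\mathcal T-\theta\nu p,\qquad d_x+d_s=2(\sigma e-v). \tag{9}$$

By monotonicity, the map $\Delta z\mapsto d_x+d_s$ is injective on $\mathcal T$, and hence bijective onto $V$. So (9) has a unique solution, which is continuous in $\theta$. The coefficient matrix does not depend on $\theta$. We put $d:=\frac12(d_x-d_s)$. The method is stated in Fig. 1.

> **Input:** $\xi>0$ and an accuracy parameter $\varepsilon>0$.
>
> $z:=z^0:=\xi E$; $\nu:=1$;
>
> **while** $z$ is not an $\varepsilon$-solution **do**
>
> &emsp;$\mu:=\nu\xi^2$;
>
> &emsp;take the largest $\theta\in[0,\frac1{16\sqrt r}]$ for which (9) gives $\|d\|\le\sigma/4$;
>
> &emsp;$z:=z+\Delta z$; $\nu:=(1-\theta)\nu$;
>
> **end**

**Fig. 1** Full NT-step infeasible IPM for SCLCP

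## 4 The Lower Bound

We first show that a long segment with small gap forces the bracket of approximate solutions at different levels to be small. We then show that this bracket is large along the curve $y$.

### 4.1 The Effect of One Segment

**Lemma 4.1** *Let $z,z'\in\mathcal C$ have levels $\nu>\nu'$, and let $g\le G$ on the segment joining them. Let $y,y'\in\mathcal C$ have gaps at most $G$ and levels in the middle third of $[\nu',\nu]$. Then $[y,y']\le12G$.*

*Proof* Let $\tilde z$ and $\tilde z'$ be the points of the segment at the levels of $y$ and $y'$. Both are combinations of $z$ and $z'$ with coefficients in $[\frac13,\frac23]$, so $\tilde z'\preceq2\tilde z$. By (2) and (3),

$$[y,\tilde z']\le2[y,\tilde z]\le4G .$$

In the same way $[y',\tilde z]\le4G$. The vectors $u:=y-\tilde z$ and $u':=y'-\tilde z'$ lie in $\mathcal T$. We have

$$g(u)=g(y)+g(\tilde z)-[y,\tilde z]\le2G,$$

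and likewise $g(u')\le2G$. So $[u,u']\le4G$ by (3). Therefore

$$[y,y']=[u,u']+[y,\tilde z']+[y',\tilde z]-[\tilde z,\tilde z']\le12G .\qquad\square$$

### 4.2 Growth of the Bracket Along the Path

Put $j:=2$ if (1) is skew, and $j:=4$ otherwise.

**Lemma 4.2** *Let (1) be weakly solvable. There are $c,\theta_0,\nu_0>0$ such that, for $0<\nu\le\nu_0$ and $0<\theta\le\theta_0$,*

$$\max_{|t|\le\theta}\ \bigl[y(\nu\exp(t)),\,y(\nu\exp(-t))\bigr]\ \ge\ c\,\theta^{j}\nu^{1-a}.$$

*Proof* Since $y(\nu)-\ell-\nu p\in\mathcal T$, the coefficients in (6) satisfy

$$y_h\in\mathcal T\qquad\text{for } h\notin\{0,1\}. \tag{10}$$

Let $m$ be the least value of $h+h'$ for which $[y_h,y_{h'}]\ne0$. It exists because $[y(\nu),y(\nu)]=2r\nu\neq0$.

The leading coefficient $y_{-a}=\lim_{\nu\downarrow0}\nu^ay(\nu)$ is a non-zero element of $\mathcal C\cap\mathcal T$, and $g(y_{-a})=\lim r\nu^{1+2a}=0$. By (2), (4) and (10),

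$$0<[y_{-a},y(\nu)]=[y_{-a},y_0]+\nu[y_{-a},y_1].$$

One of the two brackets on the right is non-zero, so

$$m\le1-a<1. \tag{11}$$

Consider

$$F_\nu(t):=\nu^{-m}\bigl[y(\nu\exp(t)),\,y(\nu\exp(-t))\bigr]\ge0 .$$

This is an analytic function of $(\nu^{1/D},t)$ near $(0,0)$. As $\nu\downarrow0$ it converges, together with all $t$-derivatives and uniformly near $t=0$, to the finite sum

$$F(t)=\sum_{h+h'=m}[y_h,y_{h'}]\exp\bigl((h-h')t\bigr).$$

By the choice of $m$ we have $F\not\equiv0$. Moreover, $F(0)=\lim2r\nu^{1-m}=0$.

We now identify the terms of $F$. Take a non-zero term with $h<h'$. Then $2h<m<1$, so $h\ne1$, and $g(y_h)=0$ by the minimality of $m$. If also $h\neq0$, then (4) and (10) force $h'\in\{0,1\}$. In all cases $\{h,h'\}$ equals $\{0,m\}$ or $\{m-1,1\}$. The only other possible term has $h=h'=m/2$. Hence $F$ is a linear combination of

$$1,\qquad\cosh(mt),\qquad\cosh((2-m)t).$$

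If $m=0$, the first two functions coincide. If $m\ne0$ and the problem is skew, the constant term $2g(y_{m/2})$ vanishes by (10).

Thus $F$ is a non-trivial combination of at most $j/2+1$ functions $\cosh(ft)$ with distinct $f\ge0$. The Vandermonde matrix of the numbers $f^2$ is nonsingular, so $F^{(i)}(0)\ne0$ for some even $i$ with $2\le i\le j$. It follows that $|F^{(i)}_\nu|\ge c_1>0$ on some interval $[-\theta_0,\theta_0]$, with $\theta_0\le1$, for all small $\nu$. The mean value theorem for the $i$th difference with step $2\theta/i$ gives

$$2^i\max_{|t|\le\theta}F_\nu(t)\ge c_1(2\theta/i)^i .$$

Since $\theta^i\ge\theta^j$ and, by (11), $\nu^m\ge\nu^{1-a}$, the lemma follows. □

### 4.3 The Number of Segments

**Theorem 4.1** *Let (1) be weakly solvable and let $z^0\in\mathcal C^0$. There are $c,\varepsilon_0>0$, depending only on the problem and on $z^0$, such that for all $\Gamma\ge r$ and $0<\varepsilon\le\varepsilon_0$*

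$$N_\Gamma(\varepsilon)\ge c\Bigl(\frac{R(\varepsilon)}{\Gamma}\Bigr)^{1/4}.$$

*If the problem is skew, the exponent $1/4$ can be replaced by $1/2$.*

*Proof* Put $\eta:=\varepsilon/\operatorname{dist}(z^0,\mathcal L)$, and let $\varepsilon$ be so small that $2\eta\le\min\{1,\nu_0\}$. Take a $\Gamma$-path with $N$ segments that ends at an $\varepsilon$-solution. It runs from level $1$ to a level at most $\eta$. So one of its segments has a subsegment whose levels fill an interval $I\subset[\eta,2\eta]$ of length at least $\eta/N$. The gap is at most $2\Gamma\eta$ on this subsegment, and also at the points of the curve $y$ with levels in $I$.

Let $\nu$ be the midpoint of $I$. We may assume $\theta_0\le1/24$. For $|t|\le\theta_0/N$ we have

$$|\nu\exp(t)-\nu|\le4\eta|t|\le\frac{\eta}{6N},$$

so $\nu\exp(\pm t)$ lie in the middle third of $I$. Lemmas 4.1 and 4.2 give

$$c\,(\theta_0/N)^j\,\nu^{1-a}\le24\Gamma\eta\le24\Gamma\nu .$$

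Hence $N^j\ge c\,\theta_0^j(2\eta)^{-a}/(24\Gamma)$, and Lemma 2.2(i) completes the proof. □

## 5 Complexity of the Algorithm

**Theorem 5.1** *The iterates of the method in Fig. 1 lie in $\mathcal C^0$ and form a $\Gamma$-path with $\Gamma=2r\xi^2$. The number of iterations is $O(R(\varepsilon)^{1/2})$ if (1) is weakly solvable, and $O(\log\frac1\varepsilon)$ if (1) is solvable. In particular, it is $O(\varepsilon^{-1/2})$ for every feasible problem. The constants depend on the problem and on $\xi$.*

*Proof* We show by induction that $\|e-v\|\le\frac1{16}$ and $\|v\|^2\le r$. Initially $v=e$. For $\theta\le\frac1{16\sqrt r}$ we have

$$\|\sigma e-v\|\le\theta\sqrt r+\tfrac1{16}\le\tfrac18,\qquad \|d\|^2=\|\sigma e-v\|^2-\langle d_x,d_s\rangle . \tag{12}$$

At $\theta=0$, monotonicity gives $\|d\|\le\frac1{16}$, so the chosen $\theta$ is positive. Call the step *long* if $\theta=\frac1{16\sqrt r}$, and *short* otherwise. A short step has $\|d\|=\sigma/4$.

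By (9), $v+d_x=\sigma e+d$ and $v+d_s=\sigma e-d$. These elements are interior to $\mathcal K$ and share a Jordan frame. The square of the new variance vector $v_+$ has the same eigenvalues as

$$\sigma^{-2}P(v+d_x)^{1/2}(v+d_s)=e-\sigma^{-2}d^2$$

(see [1, Sect. 5.2]). Hence $\|v_+\|^2\le r$ and

$$\|e-v_+\|\le\|e-v_+^2\|\le\sigma^{-2}\|d\|^2\le\tfrac1{16}.$$

This completes the induction. Along the step, the inequality $\langle u,u'\rangle\le\frac14\|u+u'\|^2$ bounds the gap by $\mu\|(1-t)v+t\sigma e\|^2\le r\mu$. The level is at least $\nu/2$ there, so the iterates form a $2r\xi^2$-path.

Let $\delta$ be the increase of $\phi/\xi^2$ during a step. By (7), $\langle d_x,d_s\rangle\ge-\theta\delta$. So (12) yields $\theta\delta\ge\|d\|^2-\frac1{64}$, and therefore

$$\theta\delta\ge\tfrac1{24}\ \text{ for a short step},\qquad \delta\ge-\tfrac14\sqrt r\ \text{ for a long step}.$$

Let phase $i\ge0$ consist of the steps that start at a level in $]2^{-i-1},2^{-i}]$. Over a phase, $\sum\theta\le\log2+\frac1{16}<1$. So it contains at most $16\sqrt r$ long steps. Let $N_i$ be the number of its short steps, and let $\Phi_i$ be the sum of $\delta$ over all its steps. By the Cauchy–Schwarz inequality,

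$$\frac{N_i^2}{24}\le\Bigl(\sum_{\text{short}}\theta\Bigr)\Bigl(\sum_{\text{short}}\delta\Bigr)\le\Phi_i+4r .$$

The same estimate holds for every initial part of the phase.

The sum $\Phi_i$ telescopes, and $\phi$ is linear. In the weakly solvable case, Lemma 2.2(ii) therefore gives $\Phi_i=O(2^{ai})$. In the solvable case, (5) with $u$ a solution gives $\Phi_i=O(1)$. The method stops within $\log_2\frac1\varepsilon+O(1)$ phases. Summation over $i$ gives $O(\varepsilon^{-a/2})$ and $O(\log\frac1\varepsilon)$ iterations, respectively. Now apply Lemma 2.2(i) and (iii). □

Theorems 4.1 and 5.1 give a dichotomy.

**Corollary 5.1** *Let $\operatorname{dist}(\mathcal C,\mathcal L)=0$, and fix $z^0=\xi E\notin\mathcal L$ and $\Gamma\ge\max\{r,2r\xi^2\}$. Then $N_\Gamma(\varepsilon)=O(\log\frac1\varepsilon)$ if and only if (1) has a solution. If (1) is skew and has no solution, then $N_\Gamma(\varepsilon)=\Theta(R(\varepsilon)^{1/2})$.*

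## 6 Iteration Bounds for Specific Problems

### 6.1 A Feasible Problem of Rank Four

The constants in Theorem 4.1 depend on $z^0$. One might therefore hope to avoid the bound by choosing a very large starting point that depends on $\varepsilon$. The following problem excludes this. It is a self-dual variant of the familiar SDO examples with a duality gap; see, for example, [20].

Let $V=\mathbf S^2\times\mathbf R^2$, where $\mathbf S^k$ denotes the real symmetric matrices of order $k$. Write $x=(X,x_1,x_2)$ and $s=(S,s_1,s_2)$. Let $\mathcal L$ be given by $s=Mx+q$, where

$$S=\begin{pmatrix}X_{22}&x_1-1\\x_1-1&-X_{11}\end{pmatrix},\qquad s_1=3-2X_{12},\qquad s_2=1. \tag{13}$$

The operator $M$ is skew-symmetric with norm $\sqrt2$. The point $x=(0,1,0)$ is feasible. Every feasible point has $X_{11}=X_{12}=0$ and $x_1=1$, so its gap is at least $3$. Thus (13) is weakly solvable.

For any $z^0\in\mathcal C^0$, let $b=(B,b_1,b_2):=s^0-Mx^0-q$. Then $\mathcal L_\nu$ is given by $s=Mx+q+\nu b$. On $\mathcal L_\nu$ we have $X_{11}+S_{22}=\nu B_{22}$, and $B_{22}>0$. So points of $\mathcal C$ have non-negative level, and points of $\mathcal C^0$ have positive level. An $\varepsilon$-solution of level $\nu$ satisfies $\nu\|b\|\le\sqrt3\,\varepsilon\le2\varepsilon$.

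**Lemma 6.1** *For problem (13), consider a segment in $\mathcal C$ from level $\nu>0$ to level $(1-\alpha)\nu$, with $0<\alpha\le1$. If $\nu\|b\|\le\frac1{10}$ and $g\le G$ on the segment, then $\alpha\le11\sqrt G$.*

*Proof* For $0<t\le1/(10\|b\|)$ put

$$\beta=1-tB_{12},\qquad\gamma=\sqrt{\beta^2-t^2B_{11}B_{22}},\qquad\omega=\frac{tB_{22}}{\beta+\gamma}.$$

Then $0.9\le\beta\le1.1$ and $0.89\le\gamma\le1.11$. Define $z(t)$ by

$$X=\gamma\begin{pmatrix}\omega&1\\1&1/\omega\end{pmatrix},\qquad S=\beta\begin{pmatrix}1/\omega&-1\\-1&\omega\end{pmatrix}, \tag{14}$$

with $x_1=x_2=0$, $s_1=3-2\gamma+tb_1$ and $s_2=1+tb_2$. Substitution shows that $z(t)\in\mathcal L_t\cap\mathcal C$ and $g(z(t))=0$.

We have $|t\,d\beta/dt|\le0.1$ and $|t\,d\gamma/dt|\le0.14$, so $d\log\omega/d\log t\ge0.86$. With primes denoting values at $t'$, it follows that

$$[z(t),z(t')]=(\gamma\beta'+\gamma'\beta)\Bigl(\frac\omega{\omega'}+\frac{\omega'}\omega-2\Bigr)\ge1.6\log^2\frac\omega{\omega'}\ge\log^2\frac t{t'} .$$

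Take $t=(1-\frac\alpha3)\nu$ and $t'=(1-\frac{2\alpha}3)\nu$. Then $\log(t/t')\ge\alpha/3$, and Lemma 4.1 gives $\alpha^2\le108G$. □

**Theorem 6.1** *Let $\Gamma\ge1$ and $\varepsilon\le1/(40\Gamma)$. For problem (13), let $z^0\in\mathcal C^0$ be any point with $g(z^0)\ge1$. Consider a polygonal path in $\mathcal C$ from $z^0$ to an $\varepsilon$-solution, on which every point $z$ has a level $\nu$ with*

$$\Gamma^{-1}\nu\,g(z^0)\le g(z)\le\Gamma\nu\,g(z^0).$$

*Then the path has at least $1/(32\Gamma\sqrt\varepsilon)$ segments.*

*Proof* The final level $\eta$ is positive, since feasible points have gap at least $3$. It satisfies $\eta\,g(z^0)\le\Gamma\varepsilon$, so $2\eta\le1$. Also $2\eta\|b\|\le4\varepsilon\le\frac1{10}$. At levels in $[\eta,2\eta]$ the gap is at most $2\Gamma^2\varepsilon$. If there are $N$ segments, some subsegment within these levels has $\alpha\ge1/(2N)$. Lemma 6.1 gives $1/(2N)\le11\Gamma\sqrt{2\varepsilon}$. □

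The exponent $1/2$ for feasible problems is not tied to this particular cone.

**Corollary 6.1** *Every non-polyhedral symmetric cone of rank $r\ge3$ carries a feasible skew problem with $R(\varepsilon)=\Theta(1/\varepsilon)$. With $z^0$ and $\Gamma$ as in Corollary 5.1, this problem has $N_\Gamma(\varepsilon)=\Theta(\varepsilon^{-1/2})$.*

*Proof* Take a Jordan frame $c_1,\dots,c_r$ whose Peirce space $V_{12}$ is non-zero, and $u\in V_{12}$ with $u^2=c_1+c_2$ [15, Sect. IV.1]. These elements span a subalgebra isomorphic to $\mathbf S^2\times\mathbf R^{r-2}$. Define $M$ and $q$ on it by (13), with $r-3$ copies of the last equation, and let $M$ vanish on the orthogonal complement.

This problem is feasible and skew. For $z^0=E$, the points (14) have level $t$, gap zero and norm $\Theta(1/t)$. By (5) there is no solution, and Lemma 2.2(ii) and (iii) give $a=1$. □

The obstruction also affects strictly feasible problems when the start is fixed. Take (13) with $z^0=E$, and let $\eta=2^{-L}$ with $L\ge1$ an integer. The problem defined by $\mathcal L_\eta$ satisfies the IPC and has bit size $O(L)$. A point of level $\nu\ge0$ for it has level $\eta+(1-\eta)\nu\ge\nu/2$ for (13). So a $\Gamma$-path to one of its $\eta$-solutions is a $2\Gamma$-path to an $O(\eta)$-solution of (13). For fixed $\Gamma$, Theorem 4.1 shows that it has $\Omega(2^{L/2})$ segments.

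### 6.2 Damped Kernel-Based Methods

The direct infeasible version of the Generic Algorithm of [1] computes its direction from

$$z+\Delta z\in\mathcal L,\qquad d_x+d_s=-\nabla\Psi(v), \tag{15}$$

where $\Psi$ is the barrier function of an eligible kernel. It then takes a damped step, and it continues until it reaches an $\varepsilon$-solution. Its gap need not be proportional to its level. We prove a stronger lower bound for it, from three properties.

**Theorem 6.2** *For problem (13), let $z^0,\dots,z^N\in\mathcal C^0$ satisfy $z^{k+1}=z^k+\alpha_k\Delta z^k$, with $\alpha_k\ge0$ and $z^k+\Delta z^k\in\mathcal L$. Assume that, for some $H\ge2$,*

(a) *$\|v\|\le H\lambda_{\min}(v)$ at every iterate;*

(b) *$\|d_x+d_s\|\le H\lambda_{\min}(v)$ at every step;*

(c) *$g(z^{k+1})\ge g(z^k)/H$ at every step.*

*If $g(z^0)\ge1$, $z^N$ is an $\varepsilon$-solution, and $\varepsilon$ is below a threshold that depends only on $H$, then*

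$$N\ge\frac{1}{10^5H^8\,\varepsilon}.$$

*Proof* Conditions (a) and (b) do not depend on $\mu$, so we scale with $\mu=1$. Then $g_k:=g(z^k)=\|v\|^2$. The levels satisfy $\nu_{k+1}=(1-\alpha_k)\nu_k>0$, so $\alpha_k<1$. The product $\pi_k:=x_2^ks_2^k$ is an eigenvalue of $v^2$, so (a) gives $\pi_k\le g_k\le H^2\pi_k$. By (b), for $0\le\alpha\le1$,

$$g(z^k+\alpha\Delta z^k)\le\bigl\|v+\tfrac\alpha2(d_x+d_s)\bigr\|^2\le H^2g_k. \tag{16}$$

*Step 1: One iteration with a small residual.* Suppose that $\nu_k\|b\|\le\frac1{10}$. Since $s_2=1+\nu_kb_2$ and $\Delta s_2=-\nu_kb_2$, we have $|\Delta s_2|\le s_2$. By (b), $|\Delta x_2/x_2+\Delta s_2/s_2|\le H$, so $|\Delta x_2|\le(H+1)x_2$. Together with Lemma 6.1 and (16), this gives

$$\alpha_k\le11H\sqrt{g_k},\qquad\pi_{k+1}\ge(1-2H\alpha_k)\pi_k. \tag{17}$$

*Step 2: The final stretch.* Put $A_k:=\sum_{i=k}^{N-1}\alpha_i$. Let $k_0$ be the largest index with $A_{k_0}\ge\frac1{8H}$, or $0$ if there is none. We claim that, for $k_0\le k\le N$,

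$$A_k\le\frac1{4H},\qquad\pi_k\le2\pi_N,\qquad\nu_k\le2\nu_N. \tag{18}$$

This is trivial for $k=N$. Let $k\ge k_0$, and assume (18) for all larger indices. By (c), $g_k\le2H^3\varepsilon$. Also $2\nu_{k+1}\|b\|\le8\varepsilon$. We take $\varepsilon$ so small that

$$8\varepsilon\le\tfrac1{10},\qquad 11H\sqrt{2H^3\varepsilon}\le\tfrac1{8H}.$$

If $\alpha_k\ge\frac12$, the part of the step between the levels $2\nu_{k+1}$ and $\nu_{k+1}$ contradicts Lemma 6.1 and (16). Hence $\nu_k\|b\|\le\frac1{10}$, and (17) applies to $k$ and to all later steps. It gives $\alpha_k\le\frac1{8H}$. As $A_{k+1}<\frac1{8H}$, we obtain $A_k\le\frac1{4H}$. Then $\pi_N\ge(1-2HA_k)\pi_k$ and $\nu_N\ge(1-A_k)\nu_k$ prove the claim.

It follows that $g_k\le2H^2\varepsilon<1$ for $k_0\le k\le N$. Since $g_0\ge1$, we have $k_0>0$, and so $A_{k_0}\ge\frac1{8H}$.

*Step 3: The second-order term.* Let $k_0\le k<N$ and $\Lambda:=\max\{\|d_x\|,\|d_s\|\}$. A trial step of size $\min\{1,\lambda_{\min}(v)/\Lambda\}$ stays in $\mathcal C$. By Lemma 6.1 and (16), this size is at most $11H\sqrt{g_k}<1$. With (a) we get $\Lambda\ge1/(11H^2)$. Hence, for small $\varepsilon$,

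$$2\langle d_x,d_s\rangle\le\|d_x+d_s\|^2-\Lambda^2\le2H^4\varepsilon-\frac1{121H^4}\le-\frac1{242H^4}.$$

Expanding the gap now yields

$$g_{k+1}\le g_k+H\alpha_kg_k-\frac{\alpha_k^2}{484H^4}.$$

We sum over $k_0\le k<N$ and use (18) and $g_N\ge0$. This gives $\sum\alpha_k^2\le484H^4\cdot3H^2\varepsilon$. By the Cauchy–Schwarz inequality,

$$N\ge\frac{A_{k_0}^2}{\sum\alpha_k^2}\ge\frac1{64\cdot1452\,H^8\varepsilon}\ge\frac1{10^5H^8\varepsilon}.\qquad\square$$

**Corollary 6.2** *Fix an eligible kernel function, an update parameter $\theta\in\,]0,1[$ and a threshold $\tau$. On problem (13), the Generic Algorithm with direction (15) needs $\Omega(1/\varepsilon)$ inner iterations to reach an $\varepsilon$-solution. This holds for all step sizes that do not increase $\Psi$, uniformly over all starting points with $\Psi(v^0)\le\tau$ and $g(z^0)\ge1$.*

*Proof* By [1, Corollary 5.1], $\Psi(v)$ is bounded during the run by a constant that depends only on the kernel, $\theta$ and $\tau$. So the eigenvalues of $v$ stay in a fixed compact subinterval of $]0,\infty[$. This gives (a) and (b). It also gives (c), because $\mu$ does not change during a step. □

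The wide-neighborhood methods of [7, 9], with the NT direction and a common primal and dual step size, satisfy (a) and (b). If a run of such a method on (13) drives the gap and the level to zero, then (17) shows that (c) also holds for some $H$. Such a run therefore needs $\Omega(1/\varepsilon)$ iterations, with a constant that depends on the run.

### 6.3 The Range of the Exponents

In the first two examples, $z^0$ and $\Gamma$ are as in Corollary 5.1.

*Example 6.1* Consider the SDO problem of minimizing $X_{11}$ over positive semidefinite $X\in\mathbf S^2$ with $X_{12}=1$. Here $\mathcal L$ is given by $X_{12}=S_{11}=1$ and $S_{22}=0$. In an $\varepsilon$-solution, $S_{12}=O(\sqrt\varepsilon)$. The bound on the gap then forces $X_{11}=O(\sqrt\varepsilon)$, and hence $X_{22}=\Omega(\varepsilon^{-1/2})$. The pair of rank-one matrices with $S_{22}=\varepsilon$ and $X_{11}=-S_{12}=\sqrt\varepsilon$ attains this order. So $a=\frac12$ and $N_\Gamma(\varepsilon)=\Theta(\varepsilon^{-1/4})$.

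*Example 6.2* Without feasibility, $a$ can be exponential in the rank. We use Khachiyan's repeated squaring; see [20]. Let $V=(\mathbf S^2)^k\times\mathbf R^k$ and $x=(X,u)$, and put

$$S_1=\begin{pmatrix}0&1\\1&u_1\end{pmatrix},\qquad S_i=\begin{pmatrix}1&u_{i-1}\\u_{i-1}&u_i\end{pmatrix},\quad 2\le i\le k.$$

Write this as $S=Au+Q$, and let the slack of $u$ be $-A^*X$. The problem is skew, of rank $3k$. In an $\varepsilon$-solution, the determinants of the blocks force $u_1=\Omega(1/\varepsilon)$ and $u_i=\Omega(u_{i-1}^2)$. These orders are attained by taking $X=0$, $u_1=1/\varepsilon$ and $u_i=u_{i-1}^2$, and replacing the zero in $S_1$ by $\varepsilon$. So $a=2^{k-1}$ and $N_\Gamma(\varepsilon)=\Theta(\varepsilon^{-2^{k-2}})$.

*Example 6.3* The exponent $1/4$ in Theorem 4.1 cannot be raised. Define $U_0,\dots,U_4\in\mathbf S^3$ by

$$ff^T=\sum_{i=0}^4t^iU_i,\qquad f=(1,\sqrt2\,t,t^2)^T .$$

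These matrices are mutually orthogonal, with squared norms $1,4,6,4,1$. Let $M$ vanish on their orthogonal complement, and put

$$MU_0=U_4,\quad MU_1=U_3,\quad MU_2=U_2,\quad MU_3=-U_1,\quad MU_4=-U_0 .$$

Then $M$ is a skew-symmetric operator plus an orthogonal projection, so it is monotone. Let $\mathcal L$ be given by $S=MX-2U_3$. We start from the positive definite matrices

$$X^0=4U_0+U_1+\tfrac12U_2+U_4,\qquad S^0=U_0+\tfrac12U_2-U_3+4U_4 ,$$

whose residual is $2U_0$. For $0<t\le1$ and $\tilde f=(t^2,-\sqrt2\,t,1)^T$, the point

$$z(t):=t^{-1}\bigl(ff^T,\tilde f\tilde f^T\bigr)\in\mathcal C$$

has level $t^3$, gap zero and norm $\Theta(1/t)$. By (5) the problem has no solution. Lemma 2.2(i) gives $a\le\frac13$, and Lemma 2.2(ii) gives $a\ge\frac13$. Moreover,

$$[z(t),z(t')]=\frac{2(t-t')^4}{tt'} .$$

Consider the polygon with vertices $z^0,z(t_1),z(t_2),\dots$, where $t_i=i^{-4}$. Its first segment has level $1$. Between $z(t_i)$ and $z(t_{i+1})$ the gap is $O(i^{-12})$ and the level is at least $(i+1)^{-12}$. So it is a $\Gamma$-path for some $\Gamma$, and

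$$N_\Gamma(\varepsilon)=O(\varepsilon^{-1/12})=O(R(\varepsilon)^{1/4}).$$

## 7 An Embedding with Logarithmic Bounds

The lower bounds reflect the methods, and not the difficulty of finding an $\varepsilon$-solution. To show this, we adapt the classical idea of an artificial problem [4] and make the level a variable. The point to check is that no exact solution is needed.

Let $z^0=\xi E$ and $p=z^0-\ell$. Over the cone $\mathcal K\times\mathbf R_+$, of rank $r+1$, define

$$\hat{\mathcal L}:=\bigl\{\bigl((x,\nu),(s,\zeta)\bigr):\ z=(x,s)\in\mathcal L_\nu,\ \ \zeta=\xi^2+\phi(z^0,1)-\phi(z,\nu)\bigr\}.$$

This affine space has dimension $\dim V+1$, and it is monotone by (7). The point with $z=z^0$, $\nu=1$ and $\zeta=\xi^2$ is its $\xi^2$-center, so the IPC holds.

**Theorem 7.1** *Let $\operatorname{dist}(\mathcal C,\mathcal L)=0$, $0<\varepsilon\le1$, $\eta=\varepsilon/(7\sqrt r)$, and*

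$$\xi\ge\xi_*:=2\|\ell\|+6\sqrt r\,R(\eta)+18r .$$

*If a feasible point of the embedded problem has gap at most $\eta$, then its component $z$ is an $\varepsilon$-solution of (1).*

*Proof* We have $\frac12\xi E\preceq p\preceq\frac32\xi E$. Let $u$ be an $\eta$-solution of norm $R(\eta)$, and choose $b$ with $u-b\in\mathcal L$ and $\|b\|\le\eta$. Put $\bar\nu:=2\eta/\xi$ and $\bar z:=u-b+\bar\nu p\in\mathcal L_{\bar\nu}$. Then

$$u\preceq\bar z\preceq u+4\eta E\preceq\tfrac14\xi E\preceq z^0-\tfrac12p .$$

By (2), the corresponding slack satisfies

$$\bar\zeta=\xi^2+[z^0-\tfrac12p-\bar z,\,p]+\bar\nu g(p)\ge\xi^2 .$$

So we have a feasible point of the embedded problem. Moreover,

$$\eta+g(\bar z)\le2\eta+4\eta\sqrt{2r}\,\|u\|+16r\eta^2\le\eta\xi .$$

Apply (2) and (3), in the embedded problem, to this point and the given one. We obtain $\nu\bar\zeta\le\eta+g(\bar z)+\bar\nu\bar\zeta$, and hence $\nu\le3\eta/\xi$. Therefore

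$$\operatorname{dist}(z,\mathcal L)\le\nu\|p\|\le\tfrac92\sqrt{2r}\,\eta\le\varepsilon .$$

Finally, $g(z)\le\eta\le\varepsilon$. □

The analysis in [1] uses the standard form $s=Mx+q$ only for the solvability of the Newton system and the inequality $\langle d_x,d_s\rangle\ge0$. Both hold for $\hat{\mathcal L}$. So all bounds in Table 2 of [1] carry over, with $\log\frac r\varepsilon$ replaced by $\log\frac{r\xi}\varepsilon$.

If $\xi_*$ is unknown, start with $\xi=1/\eta$ and square $\xi$ until the output is an $\varepsilon$-solution. The bounds for the successive runs grow geometrically. The small-update method therefore needs $O(\sqrt r\log\frac{r\xi_*}\varepsilon)$ iterations in total. For a fixed problem this is $O(\log\frac1\varepsilon)$, because $R$ is either bounded or described by Lemma 2.2(i).

Table 1 summarizes the results, with $z^0$ and $\Gamma$ as in Corollary 5.1.

**Table 1** Dependence on $\varepsilon$ for a fixed problem

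| Problem | Shortest $\Gamma$-path | Embedding |
|---|---|---|
| Solvable | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ |
| Weakly solvable | $\Omega(\varepsilon^{-a/4})$ and $O(\varepsilon^{-a/2})$ | $O(\log\frac1\varepsilon)$ |
| Weakly solvable and skew | $\Theta(\varepsilon^{-a/2})$ | $O(\log\frac1\varepsilon)$ |
| Problem (13) | $\Theta(\varepsilon^{-1/2})$ | $O(\log\frac1\varepsilon)$ |

## 8 Concluding Remarks

For the computation of $\varepsilon$-solutions, the IPC in [1] can be removed by an embedding that raises the rank by one and adds the size of an approximate solution inside the logarithm. For infeasible methods that generate $\Gamma$-paths, a logarithmic bound is possible exactly when a solution exists. Over the orthant this restriction is invisible, because feasibility implies solvability. Over every non-polyhedral symmetric cone of rank at least three, feasibility alone guarantees $O(\varepsilon^{-1/2})$ steps for such methods and no better order.

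The proofs use straight steps and a residual that remains a multiple of the initial one. They do not cover curved steps, or different primal and dual step sizes. Example 6.3 exhibits a short path, but we do not know whether a Newton method can find a path of that length. We also leave open whether damped kernel-based methods attain $O(1/\varepsilon)$ on all feasible problems, which would match Corollary 6.2.

## References

1. Lesaja, G., Roos, C.: Kernel-based interior-point methods for monotone linear complementarity problems over symmetric cones. J. Optim. Theory Appl. **150**, 444–474 (2011)
2. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
3. Anitescu, M., Lesaja, G., Potra, F.A.: Equivalence between different formulations of the linear complementarity problem. Optim. Methods Softw. **7**, 265–290 (1997)
4. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, New York (1991)
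5. Luo, Z.-Q., Sturm, J.F., Zhang, S.: Conic convex programming and self-dual embedding. Optim. Methods Softw. **14**, 169–218 (2000)
6. Yoshise, A.: Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones. SIAM J. Optim. **17**, 1129–1153 (2006)
7. Zhang, Y.: On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming. SIAM J. Optim. **8**, 365–386 (1998)
8. Potra, F.A., Sheng, R.: A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming. SIAM J. Optim. **8**, 1007–1028 (1998)
9. Rangarajan, B.K.: Polynomial convergence of infeasible-interior-point methods over symmetric cones. SIAM J. Optim. **16**, 1211–1229 (2006)
10. Gu, G., Zangiabadi, M., Roos, C.: Full Nesterov–Todd step infeasible interior-point method for symmetric optimization. Eur. J. Oper. Res. **214**, 473–484 (2011)
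11. Tsuchiya, T., Lourenço, B.F., Muramatsu, M., Okuno, T.: A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. Math. Program. **200**, 531–568 (2023)
12. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
13. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
14. Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186 (2022)
15. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
16. Faybusovich, L.: Euclidean Jordan algebras and interior-point algorithms. Positivity **1**, 331–357 (1997)
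17. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
18. Basu, S., Mohammad-Nezhad, A.: On the central path of semidefinite optimization: degree and worst-case convergence rate. SIAM J. Appl. Algebra Geom. **6**, 299–318 (2022)
19. Darvay, Zs.: New interior point algorithms in linear programming. Adv. Model. Optim. **5**, 51–92 (2003)
20. Ramana, M.V.: An exact duality theory for semidefinite programming and its complexity implications. Math. Program. **77**, 129–162 (1997)
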